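\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}

\title{Polynomial-Time Mechanism Design for Agents with DSL Strategies:\\ Black-Box Reductions for Combinatorial Auctions\\ under Sybil Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gafni and Tennenholtz showed that VCG maximizes welfare under Sybil attacks when bidders play DSL (distinguishable safety level) strategies. VCG needs an exactly optimal allocation, which is intractable. We show how to use approximation algorithms instead. We assume sealed bids accessed through queries, unbounded integer values, a tie-breaking order that attackers cannot influence, and bidders who rule out no profile of opposing bids. Each of our mechanisms is individually rational, and a single truthful bid is its \emph{only} pure DSL action.
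\begin{itemize}
\item Our main result turns any $\alpha$-approximation algorithm for a class of subadditive valuations, closed under deleting items, into a mechanism with ratio $2\alpha+2$. The reduction makes one call to the algorithm, has polynomial overhead, adds no randomness and pays no subsidies. With Feige's algorithm, it gives ratio $6$ in expectation for all subadditive bidders, using demand queries.
\item We give deterministic, subsidy-free, polynomial-time mechanisms with ratio $2+\epsilon$ for submodular bidders (value queries) and $\sqrt{2m}+1$ for general bidders over $m$ items (demand queries).
\item If an arbitrarily small total subsidy is allowed, any $\alpha$-approximation for any class of monotone valuations gives ratio $\alpha/(1-\epsilon)$.
\end{itemize}
In dominant strategies, polynomially many value queries cannot give ratio $m^{1/2-\epsilon}$ for submodular bidders, even without Sybil attacks.
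\end{abstract}

\section{Introduction}

An auctioneer who sells many items on an open platform has two problems. She cannot tell whether several bids come from the same person, and she cannot compute the best allocation. Either problem alone undermines the VCG mechanism. A bidder may profit from splitting her bid among false names \cite{yokoo}, and VCG payments generally stop being truthful when the optimal allocation is replaced by an approximate one \cite{nisanronen}.

Gafni and Tennenholtz \cite{gt} addressed the first problem by modeling bidders as cautious. A bidder with a DSL strategy compares two actions by their worst outcomes, looking only at the situations in which the choice affects her utility. For such bidders, discrete VCG attains the optimal welfare in spite of Sybil attacks. The second problem remains, since exact optimization needs exponential communication even for submodular valuations \cite{nisansegal}.

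We treat the two problems together. For submodular, XOS and subadditive valuations, we show that DSL incentives and resistance to Sybil attacks jointly cost at most a constant factor over any welfare algorithm. For general valuations we obtain ratio $O(\sqrt m)$, which is essentially the limit for algorithms that ignore incentives.

\subsection{Mechanisms for Cautious Agents}

DSL derives from the discrimin order \cite{dubois}, and is closely related to the protective behavior studied in implementation theory by Barber\`a and Dutta \cite{barbera}. Several other relaxations of dominant strategies have been used to make room for approximation. Early examples are second-chance mechanisms \cite{nisanronen} and implementation in undominated strategies \cite{blp}. Archbold, de Keijzer and Ventre \cite{wonka} make approximation algorithms for single-parameter auctions not obviously manipulable, by charging first prices outside a few designated profiles.

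Apart from \cite{gt}, the closest work is that of Eliaz and Gonen \cite{eliaz}. For explicitly listed XOR bids, they give a deterministic greedy mechanism with ratio $\sqrt{(2+\epsilon^2)m}$, in which a bidder must know every other report to manipulate without risk, in the sense of Hartman, Segal-Halevi and Tao \cite{rat}. Their incentive guarantee and ours are incomparable. They allow well-informed bidders, each with one identity. We assume uninformed bidders, allow any number of identities, and single out truthful bidding as the only solution. They also observe that tiny report-dependent subsidies make their requirement easy to meet. Subsidies help in our setting too (Section~\ref{sec:lossless}), but our main result does not use them.

\subsection{Approximation, Incentives, and Sybil Attacks}

Without incentives, polynomial-time randomized algorithms achieve ratio $e/(e-1)$ for submodular valuations with value queries \cite{vondrak}. With demand queries they achieve $e/(e-1)$ for XOS and $2$ for subadditive valuations \cite{feige}. For general valuations over $m$ items the best possible ratio is about $\sqrt m$ \cite{los,nisansegal}.

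Truthful mechanisms are behind these bounds even when identities are verified. A universally truthful mechanism for submodular bidders needs exponentially many value queries to achieve ratio $m^{1/2-\epsilon}$ \cite{dobzinski}. With demand queries, the best published ratios we know of are $O(\log\log m)$ for XOS bidders \cite{rs} and $O((\log\log m)^3)$ for subadditive bidders \cite{aks}. For deterministic mechanisms they are $O(\sqrt{m/\log m})$ for subadditive and $O(m/\log m)$ for general bidders \cite{qw}. If identities are not verified then, under mild conditions, deterministic false-name-proof mechanisms for general valuations lose a factor $\Omega(m)$ regardless of their running time \cite{iwasaki}.

\subsection{Our Results}

In Section~\ref{sec:def} we define the model, and in Section~\ref{sec:template} we describe a mechanism with two stages. The first stage admits some of the bidders and allocates items among them. The second is a first-price auction, among the bidders who were not admitted, for a lot of leftover items. Winners pay their bids, less a small discount. Every bundle other than the full set is the lot in some nature state. A misreport of its value can therefore be punished, although each run reads only polynomially many values. Two ideas come from \cite{gt}: a very high opponent can confine a bidder to a chosen bundle, and a small positive margin is enough to make a DSL bidder compete in a first-price auction.

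The main difficulty is the first stage. A rejected bidder must not be able to get in by lowering her bid, by splitting it, or by copying it. This is a Sybil version of loser-independence \cite{chekuri,lucier}, a property of greedy algorithms that an arbitrary algorithm need not have. We cannot simply admit everyone, because without subsidies a bidder has positive utility only if she gets something she values.

In Section~\ref{sec:main} we prove our main result, which gives this property to any algorithm for subadditive valuations while changing its ratio from $\alpha$ to $2\alpha+2$. Section~\ref{sec:general} deals with general valuations and with the nearly lossless reduction. Appendix~\ref{app:mixed} extends the main result to mixed actions, and Appendix~\ref{app:sub} improves the ratio for submodular bidders. Table~\ref{tab} lists the consequences.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
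\toprule
Valuations & Queries & No subsidies & Total subsidy at most $\delta$\\
\midrule
Submodular & value & $2+\epsilon$ (Prop.~\ref{prop:sub}) & $(\frac{e}{e-1}+\epsilon)^*$\\[2pt]
XOS & value, demand & $5.17^*$ (Thm.~\ref{thm:main}) & $(\frac{e}{e-1}+\epsilon)^*$\\[2pt]
Subadditive & value, demand & $6^*$ (Thm.~\ref{thm:main}) & $(2+\epsilon)^*$\\[2pt]
General & value, demand & $\sqrt{2m}+1$ (Thm.~\ref{thm:greedy}) & \\
\bottomrule
\end{tabular}
\caption{Polynomial-time ratios for DSL bidders under Sybil attacks. The last column follows from Theorem~\ref{thm:lossless}. Starred ratios hold in expectation over the coins of the algorithms of \cite{feige,vondrak}. The incentive guarantee holds for every outcome of the coins.}
\label{tab}
\end{table}

\section{DSL Implementation: Definition}
\label{sec:def}

Let $M$ be a set of $m\ge2$ items. A bundle $S$ is \emph{proper} if $\emptyset\ne S\ne M$. A \emph{bid} is any function $b:2^M\to\{0,1,2,\dots\}$ with $b(\emptyset)=0$. We write $b(g)$ for $b(\{g\})$, and compare bids pointwise. A \emph{valuation} is a monotone bid $v$ with $v(M)\ge1$. Thus values lie on an unbounded grid, as in \cite{gt}. A valuation is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$, \emph{XOS} if it is a maximum of nonnegative additive functions, and \emph{submodular} if its marginal values are nonincreasing. The true valuations belong to a class $\V$, but bids need not.

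A \emph{profile} is a finite list of bids, whose entries are called \emph{identities}. An agent's \emph{action} $a$ is a finite, possibly empty, list of bids. It \emph{overbids on $S$} if one of its bids has $b(S)>v(S)$. We identify $v$ with the action consisting of the single truthful bid. A \emph{nature state} $w$ is a list of opposing bids with a marked position, and $(a,w)$ is the profile obtained by inserting $a$ at that position. Ties always favor the earlier identity, and then the earlier item in a fixed order. So extra identities do not improve an agent's priority.

A mechanism gives the identities disjoint bundles and charges them payments. The agent's utility $u(a,w)$ is her value for the union of her bundles, minus the sum of her payments. The mechanism is \emph{individually rational} if no identity pays more than its bid for its bundle, and \emph{subsidy-free} if no payment is negative.

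\begin{definition}[DSL \cite{gt}]
Fix a valuation $v$, and let $D(a,a')=\{w: u(a,w)\ne u(a',w)\}$. The action $a$ \emph{beats} $a'$ if $D(a,a')\neq\emptyset$ and
\[
\inf_{w\in D(a,a')}u(a,w)>\inf_{w\in D(a,a')}u(a',w).
\]
An action is \emph{DSL} if no action beats it. Actions are pure unless we say otherwise. Mixed actions are compared in the same way, using expected utility in each state.
\end{definition}

An action that beats all others is the unique DSL action. Fix rational $\delta,\epsilon\in(0,1)$ throughout, and let $\OPT$ denote the optimal welfare.

\begin{definition}
A deterministic, individually rational mechanism \emph{DSL-implements ratio $\beta$ on $\V$} if:
\begin{enumerate}
\item for every $v\in\V$, the action $v$ beats every other action;
\item on every profile of valuations from $\V$, the welfare is at least $\OPT/\beta$, and the revenue is at least the welfare minus $\delta$.
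\end{enumerate}
\end{definition}

Bids are committed in advance and read through queries, whose answers are fixed functions of the bid. A \emph{value query} returns $b(S)$. A \emph{demand query} returns a bundle maximizing $b(S)-\sum_{g\in S}p_g$ for given item prices. ``Polynomial'' refers to $m$, the number $n$ of identities, and the bit lengths of the numbers involved.

An \emph{$\alpha$-approximation for $\V$} is an algorithm $\A$ whose allocation has welfare at least $\OPT/\alpha$ on profiles from $\V$. On other inputs we stop it at its time bound and replace invalid output by the empty allocation. If $\A$ is randomized, we fix its coins before the auction, and may publish them. Our incentive claims then hold for every choice of coins, and the ratios hold in expectation.

All our incentive proofs use the following test. Call an action $a$ \emph{risky} if $u(a,w)<0$ for some $w$. Call it \emph{harmless} if $u(a,w)\le0$ whenever $u(v,w)=0$.

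\begin{lemma}
\label{lem:test}
Suppose that $u(v,\cdot)$ takes values in $\{0,\rho_v\}$ for some $\rho_v>0$. Then $v$ beats every risky action. It also beats every harmless action $a$ for which some state $w$ has $u(a,w)<u(v,w)=\rho_v$.
\end{lemma}

\begin{proof}
If $a$ is risky, its infimum on $D(v,a)$ is negative and that of $v$ is not. If $a$ is harmless and not risky, then $u(a,w)=0$ whenever $u(v,w)=0$. Hence $u(v,\cdot)=\rho_v$ throughout $D(v,a)$, and this set contains a state in which $a$ earns less.
\end{proof}

Without subsidies, some monotonicity of the allocation is necessary. In particular, we cannot just attach payments to an arbitrary algorithm.

\begin{proposition}
\label{prop:necessary}
In a deterministic, individually rational, subsidy-free mechanism, suppose that $v$ beats a single bid $b\le v$. In a state where $v$ gets a bundle of value zero, $b$ cannot get a bundle $S$ with $b(S)<v(S)$.
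\end{proposition}

\begin{proof}
Otherwise $v$ earns zero in this state and $b$ earns more, so the infimum of $v$ on $D(v,b)$ is at most zero. But $b$ never has negative utility.
\end{proof}

\section{From Admission Rules to Mechanisms}
\label{sec:template}

An \emph{admission rule} maps each nonempty profile to a set $W$ of \emph{admitted} identities and to disjoint bundles $(X_j)_{j\in W}$. The other identities are \emph{rejected}. Let $N\ge2$ be an upper bound on $|W|$ over all profiles, and put
\[
\rho(x)=\frac{\delta}{N}\cdot\frac{x}{1+x},\qquad \rho_v=\rho(v(M)).
\]

\begin{definition}
\label{def:mech}
The mechanism of an admission rule works as follows.
\begin{enumerate}
\item \emph{Form a lot $L$.} If $|W|\ge2$, allocate the bundles $X_j$ and set $L=\emptyset$. If $W=\emptyset$, set $L=M$. If $W=\{h\}$, let $L_0=\{g:b_h(g)=0\}$. Set $L=L_0$ if $b_h(M\setminus L_0)\ge b_h(M)$ and $L=\emptyset$ otherwise, and give $M\setminus L$ to $h$.
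\item \emph{Sell the lot.} If $L\ne\emptyset$, give it to the rejected identity with the highest bid on $L$, if there is one.
\item \emph{Reward.} All admitted identities are \emph{rewarded}. The winner of the lot is rewarded unless it tied with another rejected identity and at least three identities were rejected.
\item \emph{Charge.} Each identity $j$ pays its bid for the bundle it gets, minus $\rho(b_j(M))$ if it is rewarded.
\end{enumerate}
This is the \emph{subsidized version}. In the \emph{subsidy-free version}, a negative payment is replaced by zero.
\end{definition}

At most $N$ identities are rewarded, so the discounts total less than $\delta$. This gives the required revenue bound, and individual rationality is immediate. On a truthful profile, the welfare is at least $\sum_{j\in W}v_j(X_j)$, and it is $\max_jv_j(M)$ if $W=\emptyset$.

For a proper bundle $S$ and an integer $K\ge1$, let $\ell_{S,K}$ be the additive bid $\ell_{S,K}(T)=K\,|T\setminus S|$. Call a nonempty action $a$ \emph{blocked} if, whenever $u(v,w)=0$, the profiles $(v,w)$ and $(a,w)$ have the same admitted identities, none of them the agent's. We use four conditions on a rule.
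\begin{description}
\item[(A1) Stability.] Let $i$ be rejected, and if $W=\emptyset$ assume that $i$ is not the only highest bidder on $M$. Replacing $b_i$ by a nonempty list of bids, each at most $b_i$, leaves $W$ unchanged.
\item[(A2) A very high bid is admitted alone.] For every proper $S$, every list of bids, and all large enough $K$, if $\ell_{S,K}$ is placed in front of the list then it is the only admitted bid. (The lot is then $S$.)
\item[(A3) Overbids on $M$.] For $v\in\V$, an action that overbids on $M$ and on no proper bundle is risky or blocked.
\item[(A4) Positive values.] An admitted identity with $b_j\in\V$ has $b_j(X_j)>0$. If some valuation in $\V$ vanishes on all proper bundles, then in addition $W=\emptyset$ whenever all bids vanish on all proper bundles.
\end{description}

\begin{theorem}
\label{thm:template}
Under (A1)--(A3), every $v\in\V$ beats all other actions in the subsidized version. Under (A1)--(A4), the same holds in the subsidy-free version.
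\end{theorem}

\begin{proof}
We show that overbidding on a proper bundle is risky, and that each remaining action is risky or harmless. We then find a state in which it does worse than the truthful bid, and apply Lemma~\ref{lem:test}.

First note that a truthful agent earns $0$ when she is not rewarded. When she is rewarded she earns $\rho_v$, with one exception: in the subsidy-free version she earns $0$ if her bundle has value zero. By (A4), this can happen only when she is rejected and wins a lot of value zero. So $u(v,\cdot)\in\{0,\rho_v\}$. Moreover, if $u(v,w)=0$ then she is rejected, and if also $W=\emptyset$ then she is not the only highest bidder on $M$. By (A1), every nonempty action without overbids is therefore blocked.

\begin{claim}
\label{clm:over}
Overbidding on a proper bundle $\implies$ risky.
\end{claim}

\begin{proof}
Let $a$ overbid on a proper $S$. Take the state consisting of $\ell_{S,K}$ in front of the agent, with $K$ large. The rejected identities are exactly those of $a$, and the lot is $S$. One of them wins it with a bid of at least $v(S)+1$ and a discount below $1$. The others get nothing and pay nothing.
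\end{proof}

\begin{claim}
\label{clm:blocked}
Blocked $\implies$ harmless.
\end{claim}

\begin{proof}
Let $u(v,w)=0$. The lot depends only on the admitted bids, so it is the same set $L$ in $(v,w)$ and in $(a,w)$. If no identity of $a$ wins a lot, then $u(a,w)=0$. If one wins with a bid above $v(L)$, then $u(a,w)<0$. If $v(L)=0$ and there are no subsidies, then $u(a,w)\le0$.

In the remaining case, $v$ is not rewarded in $(v,w)$, and an identity of $a$ wins $L$ with a bid of at most $v(L)$. Since $v$ is not rewarded, some rejected opponent bids at least $v(L)$ on $L$. The winning bid thus equals $v(L)$, ties with that opponent, and precedes all the opponents it ties with. Hence $v$ also wins $L$ in $(v,w)$. As $v$ is not rewarded, at least three identities are rejected there, and so also in $(a,w)$. The identity of $a$ is then not rewarded either, and $u(a,w)=0$.
\end{proof}

The empty action is harmless. With (A3), we conclude that every action is risky or harmless.

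\begin{claim}
\label{clm:sep}
If $a\ne v$ is not risky, some state $w$ has $u(a,w)<u(v,w)=\rho_v$.
\end{claim}

\begin{proof}
By Claim~\ref{clm:over}, $a$ overbids on no proper bundle. For proper $S$, fix an additive valuation $r_S$ with $r_S(S)=v(S)$. Let $w_S$ be the state with $\ell_{S,K}$ before the agent and $r_S$ after her, where $K$ is large enough for (A2) to apply under both $v$ and $a$. The truthful bid wins $S$ and is rewarded, since only two identities are rejected. Call $S$ \emph{usable} if $v(S)>0$ or if we are in the subsidized version. For usable $S$ we have $u(v,w_S)=\rho_v$. Assume for now that a usable bundle exists.

Case 1: $a$ is empty or has at least two bids. Take any usable $S$. An identity of $a$ can win $S$ only by tying with $r_S$, while at least three identities are rejected. So $u(a,w_S)=0$.

Case 2: $a$ is a single bid $b$ with $b(S)<v(S)$ for some proper $S$. Then $S$ is usable, and $b$ loses it to $r_S$.

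Case 3: $a$ is a single bid $b$ that differs from $v$ only on $M$. If $b(M)>v(M)$, then in the state with no opponents it gets all of $M$, whether or not it is admitted, and pays more than $v(M)$. This is risky. So $b(M)<v(M)$, and for any usable $S$ we have $u(a,w_S)=\rho(b(M))<\rho_v$.

Finally, suppose that no bundle is usable. Then we are in the subsidy-free version, and $v$ and all bids of $a$ vanish on proper bundles. Take the state with one opponent, who comes after the agent and bids $v$. By (A4) the lot is $M$, and the truthful bid earns $\rho_v$. An overbid on $M$ would lose money here, so $a$ has none. The arguments of Cases 1 and 2, with $M$ in place of $S$, show that $a$ earns $0$.
\end{proof}

Lemma~\ref{lem:test} now shows that $v$ beats every other action.
\end{proof}

The states constructed in this proof contain at most two additive opponents, or one opponent with the agent's own valuation. The theorem holds for any set of nature states that includes these. If $\V$ contains the additive valuations, it therefore also holds for an agent who is sure that her opponents bid truthfully.

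For the next section we record a sufficient condition. Call a rule \emph{singleton-based} if it always admits someone, if (A1) holds whenever the new bids are at most $b_i$ on single items, and if (A2) holds whenever $K$ exceeds a fixed multiple of the largest single-item bid in the list. Single items are proper bundles, so such a rule blocks every action considered in (A3). It thus satisfies (A1)--(A3).

\section{Main Result: A Black-Box Reduction without Subsidies}
\label{sec:main}

Our rule chooses the bidders that $\A$ will see from their single-item bids alone. Each chosen bidder reserves a block of $k$ items that she values, so that we can later give her one of them without much damage to the allocation of $\A$. The bidders left out are served by a second, explicit allocation.

Taking the better of two allocations is a standard device \cite{mualem}, but it must be done with care here: a bidder who is left out could raise the value of the second allocation by splitting her bid. We therefore compare the first allocation with a \emph{lower bound} on the value of the second, chosen so that splitting cannot raise it.

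\begin{definition}
\label{def:rule}
Given an algorithm $\A$ and an integer $k\ge2$, the \emph{block rule} is as follows.
\begin{enumerate}
\item Let $(h,g^*)$ maximize $b_j(g)$. Put $H=b_h(g^*)$ and $M'=M\setminus\{g^*\}$. For $j\ne h$ and $g\in M'$, let $c_j(g)=b_j(g)$ if $b_j(g)>H/m$, and $c_j(g)=0$ otherwise.

\item Start with $C=\emptyset$ and all items of $M'$ free. Each identity $j\notin C\cup\{h\}$ proposes the $k$ free items with the largest values $c_j$. Its \emph{level} is the smallest of these values, or zero if fewer than $k$ items are free. If some level is positive, add the identity $j$ of highest level to $C$, record its block $Q_j$ and level $t_j$, remove $Q_j$ from the free items, and repeat. At the end, call the identities not in $C\cup\{h\}$ \emph{outsiders}.

\item Run $\A$ on the bids of $C\cup\{h\}$ and the items $M'$, obtaining bundles $A_j$. For $r=1,\dots,k$, modify this allocation by moving the $r$-th item of $Q_j$ to $j$ for every $j\in C$, and giving $g^*$ to $h$. Let $Z$ be the first of these $k$ allocations with the largest total bid, and let $\Psi$ be that total.

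\item For $g\in M'$, let $q_g$ be the largest $c_j(g)$ of an outsider, or zero if there are no outsiders. If $q_g>0$, the earliest outsider attaining it is the \emph{owner} of $g$. For $j\in C$, let $e_j$ be the first item of $Q_j$ that minimizes $q$. Writing $q(T)=\sum_{g\in T}q_g$, put
\[
F=M'\setminus\{e_j:j\in C\},\qquad \Phi=H+\frac{q(F)}{k-1}.
\]
The allocation $Y$ gives $g^*$ to $h$, gives $e_j$ to each $j\in C$, and gives each $g\in F$ with $q_g>0$ to its owner.

\item Choose $Z$ if $\Psi\ge\Phi$, and $Y$ otherwise. Admit the identities with nonempty bundles.
\end{enumerate}
\end{definition}

Both allocations admit all of $C\cup\{h\}$, and $Z$ admits no one else. We may take $N=m$.

\begin{theorem}
\label{thm:main}
Let $\V$ be a class of subadditive valuations, and let $\A$ be an $\alpha$-approximation for the restrictions of $\V$ to any $m-1$ items. There is a subsidy-free mechanism that DSL-implements ratio $2\alpha+2$ on $\V$. It makes one call to $\A$, and otherwise uses polynomial time and value queries. If $\V$ consists of XOS valuations, ratio $\alpha+2\sqrt\alpha+2$ is also attainable. In both mechanisms, the truthful bid also beats every other mixed action.
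\end{theorem}

\begin{proof}
We use the subsidy-free mechanism of the block rule, whose running time is clear from the definition. We first verify the incentive conditions. We then show that $Y$ is worth at least $\Phi$, that $Z$ retains a fixed fraction of the welfare found by $\A$, and that these two quantities together bound $\OPT$.

\begin{claim}
The block rule is singleton-based and satisfies (A4).
\end{claim}

\begin{proof}
The identity $h$ is always admitted. Let $i$ be rejected, and hence an outsider. Replace it by bids that are at most $b_i$ on single items. Since the new identities occupy the position of $i$, the pair $(h,g^*)$ does not change. In each round of Step~2, the level of a new identity is at most the level that $i$ had, and $i$ was not chosen. By induction, Step~2 makes the same choices and stops at the same time. So $\A$ gets the same input, and $Z$ and $\Psi$ do not change.

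No $q_g$ increases. The quantity $q(F)$ is the sum of the $k-1$ largest values $q_g$ in each block, plus the values outside all blocks. It is thus a nondecreasing function of the vector $q$, and $\Phi$ does not increase. If $Z$ was chosen, it is still chosen.

If $Y$ was chosen, then $i$ owned no item of $F$. For $g\in F$, the value $q_g$ and the owner are therefore unchanged. Within a block $Q_j$, only $q_{e_j}$ can have decreased, so $e_j$ is still the first minimizer. Hence $F$, $\Phi$ and $Y$ are unchanged, and $Y$ is still chosen. This proves the strong form of (A1).

If $K$ exceeds $m$ times the largest single-item bid in a list, then $\ell_{S,K}$ becomes $h$ and all the $c_j$ vanish. Only $h$ is admitted, which proves the strong form of (A2).

Finally, a subadditive valuation is positive on some single item, so the second part of (A4) is vacuous. Every admitted identity other than $h$ gets an item on which its bid is positive. So does $h$ if $b_h\in\V$. Monotonicity gives the first part of (A4).
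\end{proof}

By Theorem~\ref{thm:template}, the truthful bid beats every other action. Proposition~\ref{prop:mixed} extends this to mixed actions. From now on, consider a truthful profile $(v_j)$.

\begin{claim}
\label{clm:Y}
The welfare of $Y$ is at least $\Phi$.
\end{claim}

\begin{proof}
Fix $s\ge0$, and let $F_s=\{g\in F:q_g>s\}$ and $C_s=\{j\in C:t_j>s\}$. The levels $t_j$ do not increase during Step~2, so the members of $C_s$ are chosen first. Once they are chosen, no remaining identity has level above $s$. Hence every outsider $i$ has at most $k-1$ items with $c_i(g)>s$ outside $\bigcup_{j\in C_s}Q_j$.

Charge an item of $F_s$ to $j\in C_s$ if it lies in $Q_j$, and to its owner if it lies in no such block. A member $j$ of $C_s$ is charged at most $k-1$ times, because $e_j\notin F$. An outsider is charged at most $k-1$ times, by the previous paragraph. Each charged bidder gets an item in $Y$ that she values above $s$. So at least $|F_s|/(k-1)$ bidders other than $h$ have $v_j(Y_j)>s$, and
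\[
\sum_{j\ne h}v_j(Y_j)\ \ge\ \int_0^\infty\frac{|F_s|}{k-1}\,ds\ =\ \frac{q(F)}{k-1}.
\]
The bidder $h$ adds $H$.
\end{proof}

\begin{claim}
\label{clm:Z}
If $k=2$, or if the valuations are XOS, then $\Psi\ge\frac{k-1}{k}\sum_jv_j(A_j)$.
\end{claim}

\begin{proof}
Let $R_r$ consist of the $r$-th items of the blocks. The sets $R_1,\dots,R_k$ are disjoint, and in the $r$-th allocation bidder $j$ keeps at least $A_j\setminus R_r$. Each item of $A_j$ lies in at least $k-1$ of the sets $A_j\setminus R_r$. Therefore
\[
\sum_{r=1}^kv_j(A_j\setminus R_r)\ge(k-1)\,v_j(A_j).
\]
For $k=2$ this is subadditivity. For XOS valuations it follows by summing an additive function that is at most $v_j$ and equals it on $A_j$. Now sum over $j$ and take the best $r$.
\end{proof}

\begin{claim}
\label{clm:opt}
$\OPT\le k\Phi+\alpha\sum_jv_j(A_j)$.
\end{claim}

\begin{proof}
Remove $g^*$ from an optimal allocation. By subadditivity this loses at most $H$. The bidders of $C\cup\{h\}$ now have total value at most $\alpha\sum_jv_j(A_j)$, by the guarantee of $\A$. An outsider values an item $g\in M'$ at most $q_g+H/m$. By subadditivity, the outsiders have total value at most $q(M')+H$.

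Since $e_j$ minimizes $q$ in its block, $q_{e_j}\le q(Q_j\setminus\{e_j\})/(k-1)$. Hence $q(M')\le\frac{k}{k-1}q(F)$, and so $2H+q(M')\le k\Phi$.
\end{proof}

By Claim~\ref{clm:Y}, the chosen allocation has welfare at least $\max\{\Phi,\Psi\}$. By Claims~\ref{clm:Z} and~\ref{clm:opt},
\[
\OPT\le\Big(k+\frac{\alpha k}{k-1}\Big)\max\{\Phi,\Psi\}.
\]
Taking $k=2$ gives $2\alpha+2$. For XOS valuations, $k=\lceil\sqrt\alpha\rceil+1$ gives at most $\alpha+2\sqrt\alpha+2$. If $\A$ is randomized, then $C$ and $\Phi$ do not depend on its coins, so Claim~\ref{clm:opt} and the last display hold in expectation.
\end{proof}

Feige's algorithms \cite{feige} now give ratio $6$ for subadditive bidders, and $2+2e/(e-1)<5.17$ for XOS bidders.

\section{Application to General Valuations}
\label{sec:general}

\subsection{A Subsidy-free Mechanism}

With complements, single-item bids say little about a valuation. Here we adapt the greedy algorithm of Lehmann, O'Callaghan and Shoham \cite{los}. The charging argument is theirs, in the form used for multi-minded bidders in \cite{eliaz}.

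\begin{theorem}
\label{thm:greedy}
A subsidy-free, polynomial-time mechanism with value and demand queries DSL-implements ratio $\sqrt{2m}+1$ on the class of all valuations.
\end{theorem}

\begin{proof}
The \emph{density} of a pair $(j,S)$ with $S\neq\emptyset$ is $b_j(S)/\sqrt{|S|}$. Let $\Delta$ be the largest density. If some pair $(j,M)$ attains $\Delta$, admit no one. Otherwise $\Delta>0$, and we repeat the following step. Each identity not yet admitted proposes a densest subset of the unassigned items, chosen as a function of its bid and of those items. The identity with the densest proposal is admitted with that bundle. We stop when no proposal has density at least $\Delta/m$. We may take $N=m$.

\emph{Computation.} Let $f(s)$ be an identity's largest bid on $s$ unassigned items. Suppose that $d=\max_{s\geq1}f(s)/\sqrt s$ is positive and attained at $s^*$. Then $f(s)\le d\sqrt s$, with equality at $s^*$. By strict concavity, $(s^*,f(s^*))$ is a vertex of the increasing part of the upper concave envelope of $f$. A demand query with price $p$ on each unassigned item, and prohibitive prices elsewhere, returns a point where a line of slope $p$ supports the envelope. Start from the origin and the answer for $p=0$, and repeatedly query the slope of a chord between consecutive known points. This finds all these vertices in $O(m)$ queries.

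\emph{Incentives.} For (A1), suppose first that $W=\emptyset$. Another identity attains $\Delta$ on $M$, and still has the largest density after the replacement. If $W\ne\emptyset$, the replacement leaves $\Delta$ unchanged, and no pair $(j,M)$ attains it. A new identity's proposal is never denser than that of the identity it replaces, so all choices are unchanged. For (A2), the unique densest bundle of $\ell_{S,K}$ is $M\setminus S$, and for large $K$ all densities of the other bids are below $\Delta/m$. Both parts of (A4) are immediate.

For (A3), let $a$ overbid on $M$ only. If the largest density within $a$ is attained on $M$, then with no opponents $a$ buys the lot $M$ at a loss. Otherwise, every density of $a$ on $M$ is strictly below one of its densities on a proper bundle, and hence below the largest density of $v$. In a state with $u(v,w)=0$, an opponent attains $\Delta$. The bids of $a$ on $M$ have density below $\Delta$, so setting them to zero changes no identity's best density in any round. The resulting action has no overbids and is blocked by (A1). Hence $a$ is blocked too. Theorem~\ref{thm:template} applies.

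\emph{Welfare.} Let $(O_i)$ be the nonempty bundles of an optimal allocation, so that $\sum_i\sqrt{|O_i|}\le m$. If $W=\emptyset$, the welfare is $\Delta\sqrt m$ and $\OPT\le\Delta m$. Otherwise, the pairs $(i,O_i)$ of density below $\Delta/m$ are together worth at most $\Delta$, which is at most the value of the first greedy choice. Charge every other pair to the first choice $(j,G)$ with $j=i$ or $G\cap O_i\ne\emptyset$. This choice exists and is at least as dense. It is charged by at most $|G|+1$ disjoint bundles. By Cauchy--Schwarz, their total value is at most
\[
\frac{v_j(G)}{\sqrt{|G|}}\sqrt{(|G|+1)m}\le\sqrt{2m}\,v_j(G).
\]
Summing over the choices gives the ratio.
\end{proof}

\subsection{A Nearly Lossless Reduction with Small Subsidies}
\label{sec:lossless}

With subsidies, we may admit a bidder without giving her an item. The admitted set must still be stable and of bounded size, however many identities appear.

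\begin{theorem}
\label{thm:lossless}
Let $\A$ be an $\alpha$-approximation for any class $\V$. There is a mechanism that DSL-implements ratio $\alpha/(1-\epsilon)$ on $\V$, using one call to $\A$ and otherwise polynomial time and value queries. On every profile its subsidies total at most $\delta$, and its net revenue is nonnegative.
\end{theorem}

\begin{proof}
Let $h$ be the highest bidder on $M$, and let $H=b_h(M)$. Call $j$ \emph{large} if $b_j(M)\ge\epsilon H/m$. Admit the first $2^m$ large identities. For each nonempty $S$, also admit the $m$ large identities with the highest bids on $S$. (If there are too few, admit them all.) Thus $h\in W$, and we may take $N=(m+1)2^m$. Run $\A$ on $W$. If its allocation has total bid below $H$, give $M$ to $h$ instead. Use the subsidized version of Definition~\ref{def:mech}.

If at most $2^m$ identities are large, all of them are admitted and no bundles need to be enumerated. Otherwise $2^m<n$, and the enumeration takes fewer than $n^2$ queries. The rule is therefore polynomial.

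A rejected identity either is not large, or comes after $2^m$ large identities and ranks below $m$ of them on every nonempty bundle. Lower bids in its position leave $H$ unchanged and have the same property, which gives (A1). For large $K$, only $\ell_{S,K}$ is large, which gives (A2). On every profile, the bids for the allocated bundles total at least $H$, and the discounts total less than $\delta$. So an action that overbids on $M$ loses money when there are no opponents, which gives (A3). The same bound shows that the net revenue is positive if $H\ge1$. If $H=0$, there are no discounts.

On a truthful profile, the bidders who are not large contribute at most $\epsilon H\le\epsilon\,\OPT$ to an optimal allocation, since at most $m$ of them get items. Discard their bundles. Suppose that a rejected large bidder holds $S\ne\emptyset$. At most $m-1$ other bidders hold items, so one of the $m$ highest large bidders on $S$ holds nothing, and can take $S$ at no loss. Repeating this gives an allocation within $W$ of welfare at least $(1-\epsilon)\OPT$, and $\A$ obtains a $1/\alpha$ fraction of it.
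\end{proof}

\section{Discussion and Future Directions}

Good welfare under Sybil attacks by DSL bidders does not require exact optimization. A stable choice of winners is the essential ingredient, and for subadditive valuations it can be imposed on any algorithm at constant cost.

The guarantees depend on the model. Misreports are deterred by states with a far larger opponent, so we use both the unbounded value grid and the agent's refusal to rule out such states. Our mechanisms charge nearly first prices, and a bidder who maximizes expected utility under a prior would generally shade her bid. Also, the mechanisms of Section~\ref{sec:general} are analyzed for pure actions only. We leave the following questions open.
\begin{itemize}
\item Is a constant loss necessary for deterministic black-box reductions without subsidies? Proposition~\ref{prop:necessary} is a natural starting point for a lower bound.
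\item Which ratios are possible if values have a publicly known upper bound, so that some bidders know that no far larger opponent exists?
\item Can committed bids be replaced by an interactive protocol? The questions a bidder is asked would then reveal something about the nature state.
\end{itemize}

\appendix

\section{Mixed Actions}
\label{app:mixed}

A mixed action is a distribution over the countable set of actions. Without subsidies, utility is at most $v(M)$, so its expectation is well defined, though possibly $-\infty$. Lemma~\ref{lem:test} applies to mixed actions with the same proof.

\begin{proposition}
\label{prop:mixed}
Let $\V$ consist of subadditive valuations, and consider the subsidy-free mechanism of a singleton-based rule that satisfies (A4). Every $v\in\V$ beats every other mixed action.
\end{proposition}

\begin{proof}
Let $\mu$ be a mixed action that $v$ does not beat. We show that $\mu$ is concentrated on $v$.

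Suppose that $\mu$ overbids on some proper $S$ with positive probability. Place $\ell_{S,K}$ and then the bid $r_S$ of Claim~\ref{clm:sep} \emph{before} the agent. For each fixed action and all large $K$, the utility is at most $\delta-1$ if the action overbids on $S$, and zero otherwise. Utilities are bounded above, so by Fatou's lemma the expected utility is negative for large $K$. Then $\mu$ is risky, a contradiction.

So no action in the support overbids on a proper bundle. As the rule is singleton-based, each of them is empty or blocked, and $\mu$ is harmless by Claim~\ref{clm:blocked}. Moreover, one value of $K$ serves all these actions in the states $w_S$ of Claim~\ref{clm:sep}. Let $w_0$ be the state with no opponents. The truthful bid earns $\rho_v$ in $w_0$, and in $w_S$ for every proper $S$ with $v(S)>0$. At least one such $S$ exists, by subadditivity. By Lemma~\ref{lem:test}, $\mu$ must earn at least $\rho_v$ in all these states.

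Put $x(a)=b(M)$ if $a$ is a single bid $b$, and $x(a)=0$ otherwise. Every $a$ in the support satisfies
\[
u(a,w_S)\le\rho(x(a)),\qquad u(a,w_0)\le v(M)-x(a)+\rho(x(a)).
\]
The first bound holds because only a single bid with $b(S)=v(S)$ earns anything in $w_S$. The second holds because a lone bid gets a bundle on which it bid at least $b(M)$, and because payments are nonnegative.

Let $\bar x=\mathbb E_\mu[x]$, which is finite by the second bound. By the first bound and concavity,
\[
\rho(v(M))\le\mathbb E_\mu[\rho(x)]\le\rho(\bar x),
\]
so $\bar x\ge v(M)$. By the second bound and concavity, $\bar x-\rho(\bar x)\le v(M)-\rho(v(M))$. The function $x-\rho(x)$ is strictly increasing, so $\bar x\le v(M)$. Both inequalities in the display are therefore equalities. Since $\rho$ is strictly concave, $x=v(M)\geq1$ almost surely.

Thus $\mu$ is supported on single bids with $b(M)=v(M)$. To earn $\rho_v$ in $w_S$, almost all of them must have $b(S)=v(S)$. This covers every proper $S$ with $v(S)>0$. On the other proper bundles $b(S)=0$, since there is no overbidding. Hence $b=v$ almost surely.
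\end{proof}

\section{Application to Submodular Valuations}
\label{app:sub}

For submodular valuations, the classical greedy algorithm \cite{fnw,lln} needs only a cutoff to become a suitable admission rule.

\begin{proposition}
\label{prop:sub}
A subsidy-free, polynomial-time mechanism with value queries DSL-implements ratio $2+\epsilon$ on submodular valuations. The truthful bid also beats every other mixed action.
\end{proposition}

\begin{proof}
Let $H=\max_{j,g}b_j(g)$. If $H=0$, admit the first identity with the bundle $M$. Otherwise start with empty bundles. Among all identities $j$ and unassigned items $g$, find the largest marginal bid $b_j(X_j\cup\{g\})-b_j(X_j)$. If it exceeds $\epsilon H/m$, add $g$ to $X_j$ and repeat. Admit the identities with nonempty bundles, and take $N=m$.

Someone is always admitted. A rejected identity takes part only through its single-item bids and is never chosen, so replacing it by bids that are no higher on single items changes no step. If $K$ exceeds $m/\epsilon$ times all other single-item bids, only $\ell_{S,K}$ is admitted. The rule is thus singleton-based. If some bid is in $\V$, then $H>0$ and each admitted identity bids positively on its first item, so (A4) holds. Theorem~\ref{thm:template} and Proposition~\ref{prop:mixed} apply.

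On a truthful profile, let $p_g$ be the marginal value at which $g$ was assigned, or zero if it was not. The welfare of $X$ is $P=\sum_gp_g\ge H$. By submodularity, the marginal value of $g$ for any final bundle is at most $p_g+\epsilon H/m$. For an optimal allocation $(O_j)$, we get
\[
\OPT\le\sum_jv_j(X_j\cup O_j)\le P+\sum_{g\in M}\Big(p_g+\frac{\epsilon H}{m}\Big)\le(2+\epsilon)P.\qedhere
\]
\end{proof}

\end{document}
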